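\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ball}{\mathbb B_R}
\newcommand{\calH}{\mathcal H}
\newcommand{\calX}{\mathcal X}
\newcommand{\hs}{\mathsf h}
\newcommand{\dd}{\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\clip}{clip}

\title{\bf Optimal Posterior Contraction in Hyperbolic Latent Position Models for Bipartite Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The hyperbolic latent position model of You (2026) describes an $n\times m$ binary array through row effects, column effects, and a Gromov-product interaction. For $n\ge m$, fixed dimension, and bounded depth, its posterior is known to contract at the squared Hellinger rate $\log(nm)/m$. We determine the optimal rate. In every fixed dimension $p\ge2$, with bounded predictors and a depth bound $R$ between a constant and $m$, the minimax risk for both the probability matrix and the identified hierarchy signal has order $\log(R+\log m)/m$. At bounded depth this is $\log\log m/m$. An explicit reweighting of the prior gives an ordinary posterior that attains the rate, without separation or rank conditions. A power posterior, its mean-field approximation, and maximum likelihood also attain it. The upper bounds allow growing dimension and any fixed set of observed dyads. The original procedure cannot attain the rate: for square arrays, its posterior can remain at squared distance of order $\log n/n$ from the truth. The main tool is a local entropy bound for hyperbolic distance matrices with free additive effects.
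\end{abstract}

\section{Introduction}

A binary bipartite array $Y\in\{0,1\}^{n\times m}$ records which row objects interact with which column objects. When the objects are organized in a hierarchy, \citet{you} proposes to place them at points $z_i,w_j$ of hyperbolic space and to use the predictor
\[
M_{ij}=\alpha_i+\beta_j+\lambda G(z_i,w_j),
\]
where the rooted Gromov product $G$ measures shared ancestry. The model is called HELPI. Take $n\ge m$ throughout, transposing the array if necessary. Theorem~6.1 of that paper, its main asymptotic result, gives posterior contraction at the squared Hellinger rate $\log(nm)/m$ when the latent dimension $p$ and the depth bound $R$ are fixed. No lower bound is given, and growing dimension and depth are left for future work.

A parameter count suggests that the correct rate is $1/m$. It is not. We show that for fixed $p\ge2$, and $R$ between a constant and $m$, the minimax rate is
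\begin{equation}\label{eq:rate}
\frac{\log(R+\log m)}{m},
\end{equation}
and we construct a prior whose posterior contracts at this rate. At bounded depth the logarithm can therefore be lowered to an iterated logarithm, and no further. Any depth that is polylogarithmic in $m$ has the same rate as bounded depth.

The iterated logarithm comes from the single-branch collapse described by \citet[Proposition~4.2]{you}. Suppose the columns fill a geodesic segment. A row on the extension of that segment has a constant interaction profile. A small sideways displacement of the row creates a bump in the profile, and the width of the bump is the distance from the row to the segment. About $\log m$ widths give nearly orthogonal bumps, and choosing among them costs $\log\log m$ per row. Our upper bound shows that no configuration is harder, even when both sets of positions are unknown.

The improvement requires a change of procedure. Under the independent priors of \citet{you}, we exhibit truths for which the squared posterior error has order $\log n/n$. These priors give far more mass to an array with no interaction than to a nearby array with one small branch. We correct the imbalance by dividing the prior by the mass that it gives to a small ball around each predictor matrix. Alternatively, one can keep a product prior and raise the likelihood to a slowly growing power.

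Section~\ref{sec:background} discusses earlier work and recalls the geometry. Section~\ref{sec:model} specifies the model and priors, Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} describes their limits. The proofs follow in the supplementary material.

\section{Background}\label{sec:background}

\subsection{Related work}

Latent distance models go back to \citet{hoff}, and their hyperbolic versions to \citet{krioukov}. \citet{shalizi} prove consistency of maximum likelihood. \citet{li} obtain rates for a hyperbolic model with unknown curvature and no node effects. They assume that pairwise distances are bounded away from zero and infinity and that the position matrix has a nondegenerate limit. Inner products and squared Euclidean distances give low-rank predictors, which permit spectral and nuclear-norm arguments \citep{ma,chen}. Hyperbolic distance matrices need not have low rank, and Lipschitz regularity alone leads to the graphon rate $\log n/n$ \citep{gao15}. The closest result to ours is that of \citet{you}. We know of no earlier sharp minimax rate for this model.

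Several of our tools are classical. Controlling local entropy by a local envelope is due to \citet{alexander} and \citet{gine}. The same quantity appears in computational geometry as total sensitivity \citep{langberg}, and Lemma~\ref{lem:linear} adapts the peeling argument of \citet{varadarajan}. Linearizing range-difference equations is standard in source localization \citep{smith}. We pass from envelopes to covers by the random-test argument of \citet{dudley} and the sign-pattern bound of \citet{warren}. Our prior is a continuous analogue of the priors on nets in \citet{ghosal}, and its analysis uses the variational inequality as in \citet{zhang}. Powering the likelihood is the device behind data cloning \citep{lele}. The posterior lower bound uses the prior-mass comparison of \citet{castillo}. An iterated logarithm caused by a choice of scale also occurs in isotonic regression \citep{gao20}.

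The new ingredients are an envelope bound for hyperbolic distances that holds for every configuration, its extension to two unknown sets of positions, and the lower-bound constructions.

\subsection{Hyperbolic geometry and rooted hierarchy}

Let $\langle x,y\rangle_{\rm L}=-x_0y_0+\sum_{k=1}^px_ky_k$. Hyperbolic space $\mathbb H^p$ is the sheet $\{\langle x,x\rangle_{\rm L}=-1,\ x_0>0\}$, with distance given by $\cosh d(x,y)=-\langle x,y\rangle_{\rm L}$. Write $o=(1,0,\ldots,0)$ for the root, $\ball$ for the closed ball of radius $R>0$ about $o$, and
\[
G(z,w)=\tfrac12\{d(o,z)+d(o,w)-d(z,w)\}.
\]
By the triangle inequality, $0\le G\le R$ on $\ball\times\ball$, and $G$ is $1$-Lipschitz in each argument. The exponential map $\Exp_o$ sends the Euclidean ball of radius $R$ onto $\ball$. On that ball it is $e^R$-Lipschitz and has Jacobian at least one, because the singular values of its differential at $\tau$ are $1$ and $\sinh\|\tau\|/\|\tau\|$.

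\section{Model, observation scheme, and priors}\label{sec:model}

\subsection{Binary HELPI and observed dyads}

Let $n\ge m\ge8$, and fix a set $\Omega\subset[n]\times[m]$ of $N\ge1$ observed dyads. For $(i,j)\in\Omega$, the responses are independent Bernoulli variables with means $P_{\theta,ij}=H(M_{\theta,ij})$, where $H$ is the logistic or standard normal distribution function. The parameter is $\theta=(\alpha,\beta,\lambda,\tau_{1:n},\upsilon_{1:m})$, with $z_i=\Exp_o(\tau_i)$ and $w_j=\Exp_o(\upsilon_j)$. We write $L_\Omega(\theta)$ for the likelihood. Both $p$ and $R$ may depend on $(n,m)$. Put
\[
T=p+R+\log m,\qquad D=(n+m)(p+2),\qquad \eps^2=\frac{D\log T}{N}.
\]
The fitted parameter set and the class of truths are
\begin{align*}
\Theta&=\{\theta:|\alpha_i|,|\beta_j|\le T,\ 0\le\lambda\le T,\ \|\tau_i\|,\|\upsilon_j\|\le R\text{ for all }i,j\},\\
\Theta_B&=\{\theta\in\Theta:|\alpha_i|,|\beta_j|,\lambda,|M_{\theta,ij}|\le B\text{ for all }i,j\},
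\end{align*}
where $B>0$ is a constant that the prior does not use. For fixed $R$ and large $m$, the truths allowed by \citet[Assumption~6.1]{you} lie in $\Theta_B$ for some $B$. A subscript $0$ refers to the truth.

We use the seminorm $\|X\|_\Omega^2=\sum_\Omega X_{ij}^2$ and the loss $h_\Omega^2(P,Q)=N^{-1}\sum_\Omega h_{\rm Ber}^2(P_{ij},Q_{ij})$, where
\[
h_{\rm Ber}^2(\pi,\pi')=(\sqrt\pi-\sqrt{\pi'})^2+(\sqrt{1-\pi}-\sqrt{1-\pi'})^2.
\]
Let $\mathsf P$ be double centering, the orthogonal projection that removes row and column effects. The identified hierarchy signal is $\calH_\theta=\mathsf PM_\theta$. Following \citet{you}, we estimate it by $\calH_\theta^B=\mathsf P[\clip(M_\theta,[-B,B])]$, which equals $\calH_\theta$ on $\Theta_B$.

\subsection{Base prior and flattened prior}

\begin{assumption}[Base prior]\label{ass:prior}
Under the prior $\Pi$ on $\Theta$, the components $\alpha_i,\beta_j,\lambda,\tau_i,\upsilon_j$ are independent. Each has density at least $e^{-\kappa T^2}$ with respect to the uniform law on its range, for a constant $\kappa$.
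\end{assumption}

The Gaussian priors of \citet{you}, with fixed variances and truncated to $\Theta$, satisfy this assumption. Define the \emph{flattened prior} by
\begin{equation}\label{eq:flat}
\Pi^\flat(\dd\theta)\propto\frac{\Pi(\dd\theta)}{\mathsf v(\theta)},\qquad
\mathsf v(\theta)=\Pi\{\theta':\|M_{\theta'}-M_\theta\|_\Omega\le\delta_0\},\qquad \delta_0=\frac{\sqrt n}{T^2}.
\end{equation}
Lemma~\ref{lem:mass} shows that $\mathsf v$ is bounded away from zero. Hence $\Pi^\flat$ is a proper prior with the same null sets as $\Pi$. It does not depend on the responses.

\section{Theory}\label{sec:theory}

\subsection{Posterior contraction and hierarchy-signal risk}

\begin{theorem}[Posterior contraction]\label{thm:main}
Under Assumption~\ref{ass:prior}, there is a constant $C$, depending only on $B$ and $\kappa$, such that for all $n,m,p,R$, and $\Omega$,
\[
\sup_{\theta_0\in\Theta_B}\E_0\int h_\Omega^2(P_\theta,P_0)\,\Pi^\flat(\dd\theta\mid Y)\le C\eps^2 .
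\]
Consequently, for every $a_N\to\infty$, the posterior probability $\Pi^\flat\{h_\Omega(P_\theta,P_0)>a_N\eps\mid Y\}$ tends to zero in probability, uniformly over $\Theta_B$.
\end{theorem}

The squared rates in Theorem~6.1 and Proposition~6.1 of \citet{you} have order $D\log N/N$, for fixed $p$ and $R$. Theorem~\ref{thm:main} replaces $\log N$ by $\log(p+R+\log m)$, with a constant free of $p$ and $R$. The truth may have coincident positions, collapsed branches, or $\lambda_0=0$.

\begin{corollary}[Hierarchy signal]\label{cor:signal}
For the complete array, under Assumption~\ref{ass:prior},
\[
\sup_{\theta_0\in\Theta_B}\E_0\int\frac{\|\calH_\theta^B-\calH_0\|_F^2}{nm}\,\Pi^\flat(\dd\theta\mid Y)\le C\,\frac{p\log(p+R+\log m)}{m}.
\]
\end{corollary}

Both statements rest on the following geometric result.

\begin{theorem}[Local entropy]\label{thm:entropy}
There is an absolute constant $C$ with the following property. For every $\Omega$, every matrix $M_0$, every $r\ge\sqrt n$, and every $0<\delta\le r$, the set
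\[
\{M_\theta:\theta\in\Theta,\ \|M_\theta-M_0\|_\Omega\le r\}
\]
is covered by at most $(Tr/\delta)^{CD}$ closed $\|\cdot\|_\Omega$-balls of radius $\delta/2$.
\end{theorem}

When $\delta\asymp r\asymp\sqrt n$, a grid on the parameters gives a log covering number of order $DT$. Theorem~\ref{thm:entropy} gives $D\log T$.

\subsection{Mean-field variational risk}

The same rate is available with the product prior $\Pi$. For $\varpi\ge T^2$, define
\[
\mathcal L(Q)=-\int\log L_\Omega\,\dd Q+\varpi^{-1}\KL(Q\|\Pi).
\]
Minimizing $\mathcal L$ is equivalent to minimizing the reverse Kullback-Leibler divergence to the power posterior, which is proportional to $L_\Omega^\varpi\,\dd\Pi$. Let $\mathcal Q$ be any family of laws on $\Theta$ that contains all products of isotropic Gaussian factors truncated to their ranges.

\begin{theorem}[Power posterior, mean field, and maximum likelihood]\label{thm:vb}
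Under Assumption~\ref{ass:prior}, suppose that $\widehat Q$ satisfies $\mathcal L(\widehat Q)\le\inf_{Q\in\mathcal Q}\mathcal L(Q)+n$. Then Theorem~\ref{thm:main} and Corollary~\ref{cor:signal} hold with $\widehat Q$ in place of $\Pi^\flat(\cdot\mid Y)$. They also hold for the point mass at a maximizer of $L_\Omega$ over $\Theta$.
\end{theorem}

In particular, the theorem covers the power posterior and its mean-field optimum.

\subsection{Lower bounds}

\begin{theorem}[Minimax lower bound]\label{thm:lower}
Fix $B,R_*>0$. There are $c>0$ and $m_0$ such that, for the complete array with $n\ge m\ge m_0$, $p\ge2$, and $R_*\le R\le m$,
\[
\inf_{\widehat P}\sup_{\theta_0\in\Theta_B}\Pp_0\left\{h_\Omega^2(\widehat P,P_0)\ge c\,\frac{\log(R+\log m)}{m}\right\}\ge\frac12 .
\]
The infimum includes randomized estimators. The same bound holds for estimating $\calH_0$ under the loss $\|\widehat\calH-\calH_0\|_F^2/(nm)$.
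\end{theorem}

For fixed $p\ge2$, this matches Theorem~\ref{thm:main} and Corollary~\ref{cor:signal}, so both minimax risks have the order \eqref{eq:rate}. A posterior draw is a randomized estimator, so no prior gives a uniformly faster rate. The last result explains why we changed the procedure.

\begin{theorem}[Independent priors lose a logarithm]\label{thm:negative}
Consider complete $n\times n$ arrays, with $p\ge2$, $R$, and $B$ fixed. Under the prior $\Pi_n$, let $\alpha_i,\beta_j,\lambda,\tau_i,\upsilon_j$ be independent, with $\lambda\ge0$ and $\|\tau_i\|,\|\upsilon_j\|\le R$. Suppose that all their Lebesgue densities are at most a constant $\kappa$, and that the scalar densities are at least $1/\kappa$ on $[0,1/\kappa]$. Then there are $c>0$ and truths $\theta_0=\theta_{0,n}\in\Theta_B$, with all depths at most $R/2$, such that
\[
\E_0\,\Pi_n\{h_\Omega^2(P_\theta,P_0)\le c\log n/n\mid Y\}\to0 .
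\]
\end{theorem}

The theorem applies to the Gaussian priors of \citet{you}, with or without truncation to $\Theta$. The rate proved there is thus sharp for that posterior on square arrays. Its square exceeds the minimax risk by the factor $\log n/\log\log n$.

\section{Discussion}\label{sec:discussion}

The worst-case cost per node in HELPI is $\log(R+\log m)$. The term $\log m$ counts the scales near a collapsed branch. The term $R$ reflects the number of deep branches that are nearly equidistant. Neither effect is visible in a parameter count.

Some questions remain. The lower bound concerns complete arrays, and we have not shown that the factor $p\log T$ is sharp when $p$ grows. We give no efficient sampler for the flattened prior. Theorem~\ref{thm:vb} keeps a product prior, but it concerns approximate global optima, and a power posterior should not be expected to give calibrated intervals. It would be useful to find a simple hierarchical prior that attains \eqref{eq:rate}.

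\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}{\Large\bf Supplementary Material}\end{center}

The letters $c$ and $C$ denote positive constants that may change from line to line. In Sections~\ref{s:geometry} and \ref{s:entropy} they are absolute unless indicated. Later they may depend on the fixed constants of the theorem being proved. Note that $T\ge3$.

\section{Geometry and link lemmas}\label{s:geometry}

On $\Theta$ we have $|M_{\theta,ij}|\le2T^2$ and
\begin{equation}\label{eq:lip}
|M_{\theta,ij}-M_{\theta',ij}|\le|\alpha_i-\alpha_i'|+|\beta_j-\beta_j'|+T\{|\lambda-\lambda'|+d(z_i,z_i')+d(w_j,w_j')\}.
\end{equation}
The right side is at most $4T\zeta$ if each of the five differences is at most $\zeta$.

\begin{lemma}[Link bounds]\label{lem:link}
Let $\KL(\eta',\eta)$ be the divergence from the Bernoulli law with mean $H(\eta')$ to that with mean $H(\eta)$. Then
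\[
h_{\rm Ber}^2\{H(\eta),H(\eta')\}\le\KL(\eta',\eta)\le(\eta-\eta')^2/2 .
\]
If $|\eta'|\le B$, then also $h_{\rm Ber}^2\{H(\eta),H(\eta')\}\ge c_B\min\{(\eta-\eta')^2,1\}$.
\end{lemma}

\begin{proof}
The first inequality is standard. For both links, $-\log H$ and $-\log(1-H)$ have second derivatives in $[0,1]$. For probit, these derivatives equal one minus the variance of a truncated standard normal variable. The function $\KL(\eta',\cdot)$ and its derivative vanish at $\eta'$, so Taylor's theorem gives the second inequality. Finally, $h_{\rm Ber}(\pi,\pi')\ge|\pi-\pi'|$, the link is increasing, and $H'$ is bounded below on $[-B-1,B+1]$.
\end{proof}

\begin{lemma}[Large coordinates in a subspace]\label{lem:linear}
Let $\mathcal V\subset\R^J$ be a subspace of dimension at most $q\ge1$, and let $Q\ge1$. There are at most $2q^3Q$ indices $j$ for which some $f\in\mathcal V$ satisfies $|f_j|\ge1$ and $\sum_l\min(f_l^2,1)\le Q$.
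\end{lemma}

\begin{proof}
Regard the coordinates as linear functionals on $\mathcal V$. Among them choose a basis of their span with maximal absolute determinant. By Cramer's rule, every coordinate is a combination of the chosen ones with coefficients in $[-1,1]$. Remove this basis and repeat with the remaining coordinates. Stop after $L=\lfloor q^2Q\rfloor+1$ rounds, or when only zero functionals remain.

Suppose an index $j$ as in the statement is never removed. Then all $L$ rounds took place, and each removed basis contains an index $l$ with $|f_l|\ge1/q$. This gives $Q\ge L/q^2>Q$, a contradiction. At most $qL\le2q^3Q$ indices were removed.
\end{proof}

\begin{lemma}[Envelope of distance profiles]\label{lem:envelope}
Fix $w_1,\ldots,w_J\in\ball$, $g\in\R^J$, and $r>0$. Let $\mathcal F$ be a nonempty set of vectors of the form $f_j=d(z,w_j)-b-g_j$, with $z\in\ball$, $b\in\R$, and $\|f\|\le r$. Then
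\[
\sum_{j}\sup_{f\in\mathcal F}f_j^2\le Cp^3\{R+\log(e+J/r^2)\}^2r^2 .
\]
\end{lemma}

\begin{proof}
Fix one member of $\mathcal F$, with position $z_*$, and put $t_j=d(z_*,w_j)$. Order the indices so that $t_1\le\cdots\le t_J$. The difference between any member and the fixed one has the form
\[
\phi_j=d(z,w_j)-s_j,\qquad s_j=t_j+b,\qquad\|\phi\|\le\rho:=2r,
\]
for some $z\in\ball$ and $b\in\R$. Let $F_j$ be the supremum of $|\phi_j|$ over these differences. It suffices to bound $\sum_jF_j^2$. We first prove
\begin{equation}\label{eq:level}
\#\{j:F_j>u\}\le Cp^3\log(e/u)\,\rho^2/u^2,\qquad0<u\le1 .
\end{equation}
The set is empty if $u\ge\rho$. Assume $u<\rho$, and put $Q=\rho^2/u^2$ and $j_0=\lceil16Q\rceil$. The indices below $j_0$ contribute at most $16Q$, so we may assume $J\ge j_0$ and count only indices $j\ge j_0$.

If $s_{j_0}<-u/4$, then $\phi_j\ge-s_j>u/4$ for all $j\le j_0$, which contradicts $\|\phi\|\le\rho$. Hence $s_j\ge-u/4$ for $j\ge j_0$. Define
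\[
\Gamma_j=\cosh(s_j+\phi_j)-\cosh s_j=-\langle z,w_j\rangle_{\rm L}-\cosh b\cosh t_j-\sinh b\sinh t_j .
\]
As $(z,b)$ varies, $\Gamma$ stays in a fixed space of dimension at most $p+3$. Put $\omega_j=\sinh(s_j+u)$. We claim that, for $j\ge j_0$,
\begin{equation}\label{eq:compare}
|\Gamma_j|\le|\phi_j|\,\omega_j\ \text{ if }|\phi_j|\le u,\qquad|\Gamma_j|\ge cu\,\omega_j\ \text{ if }|\phi_j|>u .
\end{equation}
The first bound follows from the mean-value theorem, since $s_j$ and $s_j+\phi_j$ lie in $[-u/4,s_j+u]$ and $s_j+u\ge u/4$. If $\phi_j>u$, then
\[
\Gamma_j\ge\cosh(s_j+u)-\cosh s_j\ge u\sinh(s_j+u/2).
\]
If $\phi_j<-u$, then $s_j>u$, because $s_j+\phi_j$ is a distance. In that case
\[
-\Gamma_j\ge\cosh s_j-\cosh(s_j-u)\ge u\sinh(s_j-u/2).
\]
In both cases the argument of $\sinh$ is at least $(s_j+u)/4$ and at least $s_j+u-3/2$. Since $\sinh x\asymp e^x\min(x,1)$ for $x>0$, the second bound in \eqref{eq:compare} follows.

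Up to constant factors and a common multiplier, the weights $\omega_j$ have few possible shapes. Put $\sigma=s_{j_0}+u\ge3u/4$, and let $k\ge0$ be the integer with $2^{-k}\le\min(\sigma,1)<2^{1-k}$. There are at most $C\log(e/u)$ possible values of $k$. For $j\ge j_0$,
\[
\omega_j=\sinh(\sigma+t_j-t_{j_0})\asymp e^\sigma\omega_j^{(k)},\qquad
\omega_j^{(k)}=e^{t_j-t_{j_0}}\min(2^{-k}+t_j-t_{j_0},1).
\]
For fixed $k$, the vector with entries $\psi_j=C_1\Gamma_j/(ue^\sigma\omega_j^{(k)})$, $j\ge j_0$, lies in a fixed space of dimension at most $p+3$. Take $C_1$ to be a large absolute constant. By \eqref{eq:compare}, $|\psi_j|\ge1$ whenever $|\phi_j|>u$, and
\[
\sum_{j\ge j_0}\min(\psi_j^2,1)\le C\|\phi\|^2/u^2\le CQ .
\]
Applying Lemma~\ref{lem:linear} for each $k$ proves \eqref{eq:level}.

With $u_0=\min(1,\rho/\sqrt J)$, integration gives
\[
\sum_j\min(F_j^2,1)\le Ju_0^2+\int_{u_0}^12u\,\#\{j:F_j>u\}\,\dd u\le Cp^3\rho^2\log^2(e/u_0).
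\]
Finally, $|\phi_j-\phi_l|\le2d(z,z_*)\le4R$ for all $j,l$, so $F_j\le4R+\rho/\sqrt J$. By \eqref{eq:level} with $u=1$, the indices with $F_j>1$ contribute at most $Cp^3R^2\rho^2+2\rho^2$.
\end{proof}

Let $\calX=[-T,T]\times\ball$. Fix $\lambda\in[0,T]$ and put $\gamma=\lambda/2$. For $x=(\alpha,z)$ and $y=(\beta,w)$ in $\calX$, define the symmetric kernel
\[
\mathsf k(x,y)=\alpha+\beta+\lambda G(z,w)=a(x)+a(y)-\gamma d(z,w),\qquad a(x)=\alpha+\gamma d(o,z).
\]

\begin{lemma}[Envelope for one node]\label{lem:node}
Let $y_1,\ldots,y_J\in\calX$, $g\in\R^J$, and $\rho^2\ge J/m$. Suppose $U\subset\calX$ is nonempty and $\sum_j\{\mathsf k(x,y_j)-g_j\}^2\le\rho^2$ for all $x\in U$. Then
\[
\sum_j\sup_{x\in U}\{\mathsf k(x,y_j)-g_j\}^2\le CT^5\rho^2 .
\]
\end{lemma}

\begin{proof}
If $\gamma>0$, divide by $-\gamma$ and apply Lemma~\ref{lem:envelope} with $r=\rho/\gamma$. Here $J/r^2\le mT^2$, so $R+\log(e+J/r^2)\le CT$. If $\gamma=0$, any two of the vectors differ by a constant vector of norm at most $2\rho$, and the claim is immediate.
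\end{proof}

\section{Local entropy}\label{s:entropy}

We use the following form of Warren's theorem \citep[Theorem~6.2.1]{matousek}. If $k\ge D\ge2$, then $k$ real polynomials of degree at most $\nu$ in $D$ variables have at most $(50\nu k/D)^D$ sign patterns, with zero counted as a sign.

\begin{proof}[Proof of Theorem~\ref{thm:entropy}]
We split the parameters into $e^{Cn}$ product sets, each with a small entrywise envelope, and then cover each set.

\emph{Step 1: discretization.} Put $\zeta=\min\{1,\delta/(16T\sqrt{nm})\}$. Since $r\ge\sqrt n$,
\[
\log(1/\zeta)\le\log(16T\sqrt m)+\log(r/\delta).
\]
Take $\zeta$-nets of $[0,T]$, $[-T,T]$, and $\ball$, and let $\calX_\zeta\subset\calX$ be the product of the last two. The volume bound for Euclidean nets and the Lipschitz bound for $\Exp_o$ allow us to take
\[
|\calX_\zeta|\le(3T/\zeta)(1+2Re^R/\zeta)^p .
\]
By \eqref{eq:lip}, rounding all parameters moves $M_\theta$ by at most $\delta/4$. The logarithm of the number of rounded parameters is at most $CD\{T+\log(r/\delta)\}$. This proves the theorem when $\log(r/\delta)\ge T$.

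Assume from now on that $\log(r/\delta)<T$, so that $\log|\calX_\zeta|\le CT^2$. There are at most $3T/\zeta\le(Tr/\delta)^{CD}$ rounded values of $\lambda$, so we may fix one. For $x,y\in\calX_\zeta$, set
\[
\Delta_{ij}(x,y)=\{\mathsf k(x,y)-M_{0,ij}\}\,1\{(i,j)\in\Omega\}.
\]
Call $(x_{1:n},y_{1:m})\in\calX_\zeta^{n+m}$ \emph{feasible} if $\sum_{i,j}\Delta_{ij}(x_i,y_j)^2\le4r^2$. It suffices to cover the matrices of feasible configurations by $(Tr/\delta)^{CD}$ balls of radius $\delta/4$.

\emph{Step 2: anchor rows.} For any $x_{1:n}\in\calX_\zeta^n$, there is a set $I\subset[n]$ with $|I|\le2n/T^2$ such that, for all $j$ and all $y,y'\in\calX_\zeta$,
\begin{equation}\label{eq:anchor}
\sum_{i=1}^n\chi_i\le2T^2\sum_{i\in I}\chi_i+CT^8,\qquad\chi_i=\{\Delta_{ij}(x_i,y)-\Delta_{ij}(x_i,y')\}^2 .
\end{equation}
To see this, include each row in $I$ independently with probability $T^{-2}$. Since $0\le\chi_i\le16T^4$, the multiplicative Chernoff bound gives
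\[
\Pp\Bigl\{2T^2\sum_{i\in I}\chi_i<\sum_{i=1}^n\chi_i\Bigr\}\le\exp\Bigl\{-\sum_{i=1}^n\chi_i/(128T^6)\Bigr\}.
\]
Only triples $(j,y,y')$ with $\sum_i\chi_i>CT^8$ can violate \eqref{eq:anchor}, and there are at most $m|\calX_\zeta|^2\le e^{C'T^2}$ triples. For $C$ large, \eqref{eq:anchor} therefore fails with probability less than $1/2$. By Markov's inequality, $|I|>2n/T^2$ has probability at most $1/2$. So a suitable $I$ exists.

\emph{Step 3: product sets with small envelopes.} To each feasible configuration attach a record. It consists of such a set $I$, the points $(x_i)_{i\in I}$, and the least positive integers $k_j$ such that
\[
\sum_i\Delta_{ij}(x_i,y_j)^2\le\rho_j^2:=k_jr^2/m .
\]
Since $\sum_jk_j\le5m$, there are at most $2^n|\calX_\zeta|^{2n/T^2}2^{5m}\le e^{Cn}$ records. The record determines the sets
\[
V_j=\Bigl\{y\in\calX_\zeta:\sum_{i\in I}\Delta_{ij}(x_i,y)^2\le\rho_j^2\Bigr\},
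\]
and $y_j\in V_j$. For $y\in V_j$, apply \eqref{eq:anchor} with $y'=y_j$. Since $\rho_j^2\ge n/m\ge1$, we obtain
\[
\sum_{i=1}^n\Delta_{ij}(x_i,y)^2\le2\rho_j^2+2(8T^2\rho_j^2+CT^8)\le CT^8\rho_j^2 .
\]
Lemma~\ref{lem:node}, applied to the at most $n$ observed dyads of column $j$, gives
\[
\sum_i\max_{y\in V_j}\Delta_{ij}(x_i,y)^2\le CT^{13}\rho_j^2 .
\]
Define $e_i(x)=\sum_j\max_{y\in V_j}\Delta_{ij}(x,y)^2$. These functions are determined by the record. Summing the last display over $j$ gives $\sum_ie_i(x_i)\le C_2T^{13}r^2$, for an absolute constant $C_2\ge1$.

Now extend the record by the least positive integers $l_i$ such that
\[
e_i(x_i)\le\varrho_i^2:=l_iC_2T^{13}r^2/n .
\]
Since $\sum_il_i\le2n$, there are still at most $e^{Cn}$ records. The extended record determines
\[
U_i=\{x\in\calX_\zeta:e_i(x)\le\varrho_i^2\},\qquad F_{ij}=\max_{x\in U_i,\ y\in V_j}|\Delta_{ij}(x,y)|,
\]
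and the configuration belongs to the product set $\prod_iU_i\times\prod_jV_j$.

Fix $i$. For each $j$, choose $y_j^*\in V_j$ at which the maximum defining $F_{ij}$ is attained. Every $x\in U_i$ satisfies $\sum_j\Delta_{ij}(x,y_j^*)^2\le e_i(x)\le\varrho_i^2$, and $\varrho_i^2\ge1$. Lemma~\ref{lem:node}, applied to the points $y_j^*$ with $(i,j)\in\Omega$, gives $\sum_jF_{ij}^2\le CT^5\varrho_i^2$. Summing over $i$,
\begin{equation}\label{eq:F}
\|F\|_F^2\le CT^{18}r^2 .
\end{equation}

\emph{Step 4: covering one product set.} Consider $S\ge2$ matrices from one product set, with pairwise distances greater than $\delta/4$. Draw $(i,j)$ with probability $F_{ij}^2/\|F\|_F^2$, and then draw $t$ uniformly from $[M_{0,ij}-F_{ij},M_{0,ij}+F_{ij}]$. Two of the matrices, $M$ and $M'$, satisfy $|M_{ij}-M'_{ij}|\le2F_{ij}$ on $\Omega$. By \eqref{eq:F}, the test $1\{M_{ij}>t\}$ separates them with probability
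\[
\frac{\sum_\Omega F_{ij}|M_{ij}-M_{ij}'|}{2\|F\|_F^2}\ge\frac{\|M-M'\|_\Omega^2}{4\|F\|_F^2}\ge q:=\frac{c\,\delta^2}{T^{18}r^2}.
\]
Take $k=D+\lceil2q^{-1}\log S\rceil$ independent tests. Since $\binom S2e^{-qk}<1$, some realization separates all pairs.

If $\gamma>0$, put $v=e^{a(x_i)/\gamma}e^{a(y_j)/\gamma}e^{-t/\gamma}$. Then $M_{ij}>t$ is equivalent to $d(z_i,w_j)<\log v$, and hence to
\[
v-1>0\quad\text{and}\quad v^2+1+2v\langle z_i,w_j\rangle_{\rm L}>0 .
\]
These are polynomials of degree at most four in the $D$ variables given by $e^{a(x_i)/\gamma}$, $e^{a(y_j)/\gamma}$, and the Lorentz coordinates of $z_i$ and $w_j$. If $\gamma=0$, each test is linear in $(\alpha,\beta)$. In either case Warren's theorem gives $S\le(400k/D)^D$. Writing $\xi=D^{-1}\log S$ and using $q\le1$,
\[
e^\xi\le400(2+2\xi/q)\le1600\,e^{\xi/2}/q .
\]
Thus $\log S\le2D\log(1600/q)\le CD\log(Tr/\delta)$. A maximal separated set is a cover of radius $\delta/4$. Multiplying by the number of records completes the proof.
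\end{proof}

\section{Posterior contraction}

Fix $\theta_0\in\Theta_B$, and write
\[
\hs(\theta)=\sqrt N\,h_\Omega(P_\theta,P_0),\qquad\ell(\theta)=\log\frac{L_\Omega(\theta)}{L_\Omega(\theta_0)},\qquad Z=\sup_{\theta\in\Theta}\{\ell(\theta)+\hs^2(\theta)/2\}.
\]
Entries of $M_\theta-M_0$ are at most $4T^2$ in absolute value, so Lemma~\ref{lem:link} gives $\|M_\theta-M_0\|_\Omega\le CT^2\hs(\theta)$. Theorem~\ref{thm:entropy} then implies that, for $r\ge\sqrt n$ and $0<\delta\le r$,
\begin{equation}\label{eq:cover}
\{\hs\le r\}\text{ is covered by }(Tr/\delta)^{CD}\text{ closed sets of diameter at most }\delta .
\end{equation}
Here diameter refers to $\|M_\theta-M_{\theta'}\|_\Omega$, which dominates $\sqrt N\,h_\Omega(P_\theta,P_{\theta'})$.

\begin{lemma}[Uniform likelihood bound]\label{lem:Z}
We have $\E_0Z\le CD\log T$.
\end{lemma}

\begin{proof}
Applying $\log x\le2(\sqrt x-1)$ to each dyad gives $\ell\le-\hs^2+2W$, where
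\[
W(\theta)=\sum_\Omega(Y_{ij}-P_{0,ij})\left\{\sqrt{\frac{P_{\theta,ij}}{P_{0,ij}}}-\sqrt{\frac{1-P_{\theta,ij}}{1-P_{0,ij}}}\right\}.
\]
The true probabilities are bounded away from zero and one. By Hoeffding's lemma, $W$ has sub-Gaussian increments with respect to $C\sqrt N\,h_\Omega$. Also $W(\theta_0)=0$.

Dudley's inequality \citep[Theorem~8.1.6]{vershynin} states that, with probability at least $1-2e^{-u^2}$, the oscillation of such a process is at most a constant times the sum of its entropy integral and $u$ times the diameter. By \eqref{eq:cover}, for $r\ge\sqrt n$ this gives
\[
\sup_{\hs\le r}W\le Cr(\sqrt{D\log T}+u).
\]
Hence, if $r^2\ge C_3D\log T$ with $C_3$ large, then $\sup_{\hs\le r}W\le r^2/16$ with probability at least $1-2e^{-cr^2}$.

Let $t\ge C_3D\log T$, and apply this to all the radii $r_k=2^k\sqrt t$, $k\ge0$. Outside an event of probability $Ce^{-ct}$, we have $\ell+\hs^2/2\le t/8$ on $\{\hs\le r_0\}$. On each shell $\{r_{k-1}<\hs\le r_k\}$, we have $\ell+\hs^2/2\le-\hs^2/2+r_k^2/8\le0$. Thus $\Pp_0(Z>t)\le Ce^{-ct}$, and integration gives the claim.
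\end{proof}

Let $\nu(\dd\theta)=\Pi(\dd\theta)/\mathsf v(\theta)$ be the unnormalized flattened prior.

\begin{lemma}[Mass of the flattened prior]\label{lem:mass}
The following bounds hold.
\begin{enumerate}
\item[(a)] $\mathsf v(\theta)\ge e^{-CnT^2}$ for every $\theta\in\Theta$.
\item[(b)] There is a set $A_0\subset\{\|M_\theta-M_0\|_\Omega\le2\sqrt n\}$ with $\nu(A_0)\ge e^{-Cn}$.
\item[(c)] $\int e^{-\hs^2/4}\,\dd\nu\le T^{CD}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $s=e^{-T}/(8T^4\sqrt m)$, so that $\log(1/s)\le CT$. The set $\Theta$ is a product of convex sets, and therefore contains $\theta+s(\Theta-\theta)$. On this smaller set, each scalar and each position differs from its value under $\theta$ by at most $2Te^Ts$. By \eqref{eq:lip}, each predictor differs by at most $T^{-2}m^{-1/2}$, so the matrix differs by at most $\delta_0$. The prior mass of the set is at least $(e^{-\kappa T^2}s^p)^{n+m+1}\ge e^{-CnT^2}$.

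(b) Let $v_k=\Pi\{\|M_\theta-M_0\|_\Omega\le k\delta_0\}$ and $L=\lceil T^2\rceil$. By (a),
\[
\prod_{k=1}^L\frac{v_k}{v_{k+1}}\ge v_1\ge e^{-CnT^2}.
\]
So some $k\le L$ has $v_k/v_{k+1}\ge e^{-Cn}$. Let $A_0$ be the ball of radius $k\delta_0\le2\sqrt n$. On $A_0$ we have $\mathsf v\le v_{k+1}$, and hence $\nu(A_0)\ge v_k/v_{k+1}$.

(c) If $A$ has diameter at most $\delta_0$, then $\mathsf v\ge\Pi(A)$ on $A$, so $\nu(A)\le1$. Since $D/n\le CT$, \eqref{eq:cover} gives $\nu\{\hs^2\le kD\}\le(kT)^{CD}$ for integers $k\ge1$. The integral is therefore at most
\[
T^{CD}\sum_{k\ge1}\{k^Ce^{-(k-1)/4}\}^D\le T^{CD}\Bigl\{\sum_{k\ge1}k^Ce^{-(k-1)/4}\Bigr\}^D\le T^{C'D}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a probability $Q$, write $\KL(Q\|\nu)=\int\log(\dd Q/\dd\nu)\,\dd Q$. For bounded $f$, Jensen's inequality gives
\[
\int f\,\dd Q+\KL(Q\|\nu)\ge-\log\int e^{-f}\,\dd\nu,
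\]
with equality when $\dd Q\propto e^{-f}\dd\nu$. So the posterior $\widehat Q=\Pi^\flat(\cdot\mid Y)$ minimizes $-\int\ell\,\dd Q+\KL(Q\|\nu)$. Compare it with $Q_0$, the normalized restriction of $\nu$ to $A_0$. Since $-\ell\ge\hs^2/2-Z$,
\[
\frac12\int\hs^2\,\dd\widehat Q+\KL(\widehat Q\|\nu)\le Z-\int\ell\,\dd Q_0+Cn .
\]
The same variational inequality with $f=\hs^2/4$, together with Lemma~\ref{lem:mass}(c), gives
\[
\frac14\int\hs^2\,\dd\widehat Q+\KL(\widehat Q\|\nu)\ge-CD\log T .
\]
Subtract and take expectations. Lemma~\ref{lem:link} gives $-\E_0\ell\le2n$ on $A_0$, and Lemma~\ref{lem:Z} bounds $\E_0Z$. We obtain $\E_0\int\hs^2\,\dd\widehat Q\le CD\log T$. Division by $N$ proves the risk bound, and Markov's inequality gives contraction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:signal}]
A clipped predictor differs from $M_{0,ij}$ by at most $\min(|M_{\theta,ij}-M_{0,ij}|,2B)$. Since $\mathsf P$ is a contraction, Lemma~\ref{lem:link} gives $\|\calH_\theta^B-\calH_0\|_F\le C\hs(\theta)$ for all $\theta\in\Theta$. Apply Theorem~\ref{thm:main}.
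\end{proof}

\section{Mean-field variational risk}

\begin{proof}[Proof of Theorem~\ref{thm:vb}]
Take $s$ as in the proof of Lemma~\ref{lem:mass}(a). Let $Q_0\in\mathcal Q$ be the following product law. A component whose range has diameter $b$ receives a Gaussian factor centered at its true value, with scale $sb$, truncated to that range.

The range is convex and contains the center. Conditional on the direction from the center, truncation only removes large radii. The mean squared displacement is therefore at most $ps^2b^2$. By \eqref{eq:lip} and Minkowski's inequality,
\[
\int(M_{\theta,ij}-M_{0,ij})^2\,\dd Q_0\le p\,(8T^2e^Ts)^2\le1/m .
\]
Lemma~\ref{lem:link} now gives $-\E_0\int\ell\,\dd Q_0\le n/2$.

The Gaussian kernel is at least $e^{-1/2}$ on the copy of the range shrunk by the factor $s$ about the center. Thus each factor has density at most $e^{1/2}s^{-p}$ relative to the uniform law. By Assumption~\ref{ass:prior}, $\KL(Q_0\|\Pi)\le CnT^2$.

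Since $\mathcal L(\widehat Q)\le\mathcal L(Q_0)+n$ and $\KL(\widehat Q\|\Pi)\ge0$,
\[
\frac12\int\hs^2\,\dd\widehat Q\le Z-\int\ell\,\dd\widehat Q\le Z-\int\ell\,\dd Q_0+CnT^2/\varpi+n .
\]
The expectation of the right side is at most $CD\log T$. A maximizer $\widehat\theta$ of the likelihood exists by compactness. It has $\ell(\widehat\theta)\ge0$, so $\hs^2(\widehat\theta)\le2Z$. The statements about the hierarchy signal follow from the pointwise bound in the proof of Corollary~\ref{cor:signal}.
\end{proof}

\section{Lower bounds}

\subsection{The minimax rate}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We work in a copy of $\mathbb H^2$ through $o$ and set $\beta=0$. Once $\lambda$ and the columns are fixed, a row type $(\alpha,z)$ has a \emph{profile} $f\in\R^m$, its row of predictors. Write $f^\circ$ for $f$ minus its mean. For a small constant $a\in(0,1]$, we construct $K\ge16$ row types, compatible with $\Theta_B$, such that
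\begin{equation}\label{eq:types}
\|f_l\|^2\le C_4a\log K,\qquad\|f_l^\circ-f_{l'}^\circ\|^2\ge ca\log K\quad(l\ne l').
\end{equation}
Here $C_4$ is absolute, and $\log K\ge c\log(R+\log m)$.

\emph{Reduction to \eqref{eq:types}.} Put $n'=\lfloor n/2\rfloor$. A Hamming ball of radius $n'/2$ in $[K]^{n'}$ has at most $2^{n'}K^{n'/2}$ elements. A greedy choice therefore gives at least $K^{n'/4}$ words with pairwise distances at least $n'/2$. Use each word to assign types to the first $n'$ rows. Place the other rows at the root with $\alpha=0$, so that their profiles vanish.

Let $X$ be the difference of two resulting predictor matrices. At most half of its rows are nonzero, so the Cauchy-Schwarz inequality gives
\[
\|\mathsf PX\|_F^2=\sum_i\|X_i^\circ\|^2-\frac1n\Bigl\|\sum_iX_i^\circ\Bigr\|^2\ge\frac12\sum_i\|X_i^\circ\|^2\ge can\log K .
\]
Since $\|X\|_F\ge\|\mathsf PX\|_F$, Lemma~\ref{lem:link} shows that the hypotheses are separated by $ca\log K/m$ in both losses. Each hypothesis has divergence at most $C_4an'\log K/2$ to the law with zero predictors. By Fano's inequality, every test has average error probability at least
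\[
1-\frac{C_4an'\log K/2+\log2}{(n'/4)\log K}.
\]
This is at least $1/2$ when $a$ is a small absolute constant and $m$ is large. The square roots of both losses are metrics, so the theorem follows by decoding an estimator to the nearest hypothesis.

\emph{Types near a collapsed branch, for $R\le\log m$.} Let $b$ be a large absolute constant, and set
\[
\rho=\frac{\min(R_*,1)}4,\qquad K=\Bigl\lfloor\frac{\log m}{4\log b}\Bigr\rfloor,\qquad\xi^2=\frac{a\log K}m,\qquad\sigma_l=b^{-l}\quad(1\le l\le K).
\]
With $t_j=\rho j/m$, $s_l=\rho\sigma_l$, and $y_l=(\rho\xi\sqrt{\sigma_l})^{1/2}$, define
\[
w_j=(\cosh t_j,\sinh t_j,0),\qquad z^{(l)}=(\cosh y_l\cosh s_l,\,-\cosh y_l\sinh s_l,\,\sinh y_l).
\]
Since $\sigma_l\ge m^{-1/4}$, we have $\xi\le\rho\sigma_l^{3/2}$ for large $m$, which means $y_l\le s_l$. All depths are then at most $2\rho$.

Write $x=s_l+t_j\le1/2$ and $\phi_l(j)=d(z^{(l)},w_j)-x$. Then $\cosh\{x+\phi_l(j)\}=\cosh y_l\cosh x$, and $0\le\phi_l(j)\le y_l\le x$. The mean-value theorem gives, with absolute constants,
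\[
\phi_l(j)\asymp\frac{y_l^2}{x}=\xi\,g_l(j/m),\qquad g_l(u)=\frac{\sqrt{\sigma_l}}{\sigma_l+u}.
\]
Take $\lambda=\min(B,1)$ and $\alpha^{(l)}=-\lambda\{d(o,z^{(l)})-s_l\}/2$. The profile is $f_l=-\lambda\phi_l/2$, and the parameters respect the bounds of $\Theta_B$.

The functions $g_l$ are decreasing, so Riemann sums can be compared with integrals. For large $b$ and $m$,
\[
\frac12\le\int_{1/m}^1g_l^2\le\frac1m\sum_jg_l(j/m)^2\le\int_0^\infty g_l^2=1 .
\]
For $l\ne l'$ and $v=b^{|l-l'|}$,
\[
\frac1m\sum_jg_l(j/m)g_{l'}(j/m)\le\frac{\sqrt v\log v}{v-1},\qquad\frac1m\sum_jg_l(j/m)\le\sqrt{\sigma_l}\log(1+1/\sigma_l).
\]
Both upper bounds tend to zero as $b\to\infty$, uniformly in $l$ and $l'$. For a sufficiently large fixed $b$, the nonnegative vectors $\phi_l$ thus have squared norms of order $m\xi^2$, while their inner products and means are negligible on that scale. This proves \eqref{eq:types}, with $\log K\asymp\log\log m$.

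\emph{Types on deep branches, for $\log m<R\le m$.} Let $K=\lfloor\sqrt R\rfloor$, and take points $v_1,\ldots,v_K$ at depth $R$ with equally spaced directions. For two of them at angle $\varphi$,
\[
\sinh(d/2)=\sinh R\,\sin(\varphi/2)\ge2\sinh R/K,
\]
so $e^{d/2}\ge e^R/K$. Hence $0\le G(v_l,v_{l'})\le\log K$ for $l\ne l'$, while $G(v_l,v_l)=R$.

Divide the columns as evenly as possible among these points, and let $1_l$ be the indicator vector of the $l$th group. Its squared norm is between $m/(2K)$ and $2m/K$. Take the row types $(0,v_l)$, and put $\lambda=\mu/R$ with $\mu^2=aK\log K/m$. Since $K\le\sqrt m$, we have $\mu\to0$, so the bounds of $\Theta_B$ hold for large $m$. Moreover,
\[
\|f_l/\mu-1_l\|^2\le\frac{m\log^2K}{R^2}=o(m/K),\qquad\|1_l^\circ-1_l\|^2\le\frac{4m}{K^2}=o(m/K).
\]
The vectors $1_l$ are orthogonal and $\mu^2m/K=a\log K$. This proves \eqref{eq:types}, with $\log K\asymp\log R$.
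\end{proof}

\subsection{Independent priors}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Put $q=\lfloor(n\log n/100)^{1/2}\rfloor$ and $\mu=\min(1,B,R/2,BR/2)$, and let $n$ be large. In the truth, place the first $q$ rows and the first $q$ columns at one point of depth $R/2$, and all other nodes at the root. Take zero main effects and $\lambda_0=2\mu/R$. Then $\theta_0\in\Theta_B$, and $M_0$ equals $\mu$ on $[q]\times[q]$ and zero elsewhere. With $\Delta=M_\theta-M_0$, define
\[
A=\Bigl\{\theta:\sum_{i,j}\min(\Delta_{ij}^2,1)\le\mu^2q^2/300\Bigr\}.
\]
By Lemma~\ref{lem:link}, $A$ contains the Hellinger ball in the theorem when $c$ is small. We show that $\E_0\Pi_n(A\mid Y)\to0$.

\emph{Step 1: on $A$, the coefficient is bounded below.} Fewer than $q^2/4$ entries have $|\Delta_{ij}|>\mu/8$. Choose $i,j\le q$ and $i',j'>q$ independently and uniformly. Each of the four resulting dyads is uniform on a block with at least $q^2$ entries. So for some choice, all four have error at most $\mu/8$. The main effects cancel in the contrast, and
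\[
\mu/2\le M_{ij}-M_{ij'}-M_{i'j}+M_{i'j'}\le2\lambda R .
\]
Thus $\lambda\ge\mu/(4R)$.

\emph{Step 2: on $A$, the positions are nearly degenerate.} Put $\eta=n^{-1/4}$. At most $q^2+q^2/\eta^2=o(n^2)$ entries of $M_\theta$ exceed $\eta$ in absolute value. Hence at least $n/2$ columns contain at most $n/4$ such entries each. For any two of these columns, at least $n/2$ rows satisfy $|M_{ij}-M_{ij'}|\le2\eta$. On those rows, $d(z_i,w_j)-d(z_i,w_{j'})$ varies by at most $8\eta/\lambda\le C\eta$. The positions therefore belong to one of two events:
\begin{itemize}
\item[$E_1$:] some $\lceil n/2\rceil$ columns are pairwise within distance $\sqrt\eta$;
\item[$E_2$:] for some $j,j'$ with $d(w_j,w_{j'})>\sqrt\eta$, the difference $d(z_i,w_j)-d(z_i,w_{j'})$ varies by at most $C\eta$ over some $\lceil n/2\rceil$ rows.
\end{itemize}
The position priors have bounded densities with respect to hyperbolic volume. A union bound, conditioning on one column of the chosen set, gives $\Pi_n(E_1)\le2^n(C\eta)^{n/2-1}$.

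For $E_2$, fix $w,w'\in\ball$ at distance $\varrho>\sqrt\eta$. Use polar coordinates $(t,u)$ about $w$, with the first axis pointing to $w'$. Then
\[
\cosh d(z,w')=\cosh t\cosh\varrho-u_1\sinh t\sinh\varrho .
\]
Suppose $z\in\ball$ and $d(z,w)-d(z,w')$ lies in a given interval of length $C\eta$. For each $t$, the coordinate $u_1$ is then confined to an interval of length $C\eta/(\varrho\sinh t)$. Since $p\ge2$, the density of $u_1$ on the sphere is at most $C(1-u_1^2)^{-1/2}$. An interval of length $x$ therefore has spherical measure at most $C\sqrt x$. The volume of the set of such $z$ is at most
\[
C\sqrt{\eta/\varrho}\int_0^{2R}(\sinh t)^{p-3/2}\,\dd t\le C\eta^{1/4}.
\]
Conditioning on the two columns and on one row of the chosen set gives $\Pi_n(E_2)\le n^22^n(C\eta^{1/4})^{n/2-1}$. Altogether,
\begin{equation}\label{eq:positions}
\Pi_n(E_1\cup E_2)\le\exp(-\tfrac1{32}n\log n+Cn).
\end{equation}

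\emph{Step 3: on $A$, the main effects are confined.} There are a row $i_0$ and a column $j_0$ along each of which $\sum\min(\Delta_{ij}^2,1)\le q^2/n\le\log n$. Fix $(i_0,j_0)$, and condition on the positions, $\lambda$, $\alpha_{i_0}$, and $\beta_{j_0}$. The $2n-2$ variables $\Delta_{ij_0}$, $i\ne i_0$, and $\Delta_{i_0j}$, $j\ne j_0$, are then independent with densities at most $\kappa$. Each such variable $X$ satisfies
\[
\E\,e^{-t\min(X^2,1)}\le\kappa\sqrt{\pi/t}+e^{-t}.
\]
Apply the exponential Markov inequality with $t=n/\log n$, and sum over $(i_0,j_0)$. Given the positions and $\lambda$, the probability of $A$ is at most
\[
n^2e^{2n}\bigl(C\sqrt{\log n/n}\bigr)^{2n-2}\le\exp(-n\log n+Cn\log\log n).
\]
Combining this with \eqref{eq:positions},
\[
\Pi_n(A)\le\exp(-\tfrac{33}{32}n\log n+Cn\log\log n).
\]

\emph{Step 4: comparison with no interaction.} Let $A_*$ be the event that all $2n+1$ scalars lie in $[0,n^{-1/2}]$, with no restriction on the positions. Then $\Pi_n(A_*)\ge\exp(-n\log n-Cn)$, and $|M_{\theta,ij}|\le Cn^{-1/2}$ on $A_*$.

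Let $\bar\ell$ be the average of $\ell$ under $\Pi_n(\cdot\mid A_*)$. By Lemma~\ref{lem:link}, $\E_0\bar\ell\ge-q^2-Cn$. The Bernoulli log likelihood is Lipschitz on bounded sets of predictors. Thus $\bar\ell$ is a sum of independent terms bounded by $C(M_{0,ij}+n^{-1/2})$, and its variance is at most $C(q^2+n)$. By Chebyshev's inequality, $\bar\ell\ge-n\log n/50$ with probability tending to one. On that event, Jensen's inequality gives
\[
\int e^\ell\,\dd\Pi_n\ge\Pi_n(A_*)\,e^{-n\log n/50}.
\]
Since $\E_0\int_Ae^\ell\,\dd\Pi_n=\Pi_n(A)$, we conclude that
\[
\E_0\Pi_n(A\mid Y)\le o(1)+\exp\{-(\tfrac1{32}-\tfrac1{50})n\log n+Cn\log\log n\}\to0 .\qedhere
\]
\end{proof}

\end{document}
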